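# Pooling Beyond the Operational Data Analytics (ODA) Benchmark: The Frontier Between Aggregate Gain and Individual Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** When demand is known up to scale, the parametric ODA solution is the best homogeneous newsvendor order, and it is the benchmark for co-learning across systems. We ask whether a firm that runs $k$ independent systems with a known common demand shape can beat this benchmark in total, and what individual systems must give up. For every shape with a positive density and finite variance, two systems suffice: adding a small multiple of the smaller order to both orders raises total expected profit at all scales. When log-demand also has a log-concave density, we determine the sharp asymptotic trade-off. Consider all rules that never lower total expected profit and never cost a system more than $\varepsilon$ per unit of its mean demand. If no system is more than $\rho\ge1$ times as large as the rest combined, the best guaranteed gain per unit of total mean demand is asymptotic to $\Lambda\omega^2/L^2$ as $L=\log(k\rho)\to\infty$, uniformly in $\varepsilon>0$. Here $\Lambda$ is an explicit constant and $\omega\in(0,\pi/2]$ solves $\omega\tan\omega=L\sqrt{\varepsilon/\Lambda}$. The frontier is approached by boosting each order according to its share of all orders. The matching upper bound comes from system sizes that follow a slowly modulated Zipf law.

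**Keywords:** Operational Data Analytics; Co-Learning; Data Pooling; Stein's Phenomenon; Small Sample

## 1 Introduction

A retailer that launches a product in several regions must stock each of them after only a few demand observations. Headquarters is judged on total profit, and each regional manager on the profit of one region. A method of sharing data across regions has to answer to both.

Feng, Li and Shanthikumar (2026) study this situation when regional demands are rescaled copies of one random variable. Their benchmark is the parametric ODA solution, the best homogeneous function of a system's own data. Their co-learning method uses the other systems to learn such functions. Because the same function is best at every scale, it serves the aggregate and the individual systems at once. They contrast this with James–Stein pooling, which may sacrifice individual systems.

This agreement of interests holds among rules in which, once the demand shape is known, each order depends only on that system's data. We ask what the restriction costs. *If each system accepts a loss of at most $\varepsilon$ per unit of demand, how much more can the firm be sure to earn?*

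We first show that the restriction always has a cost. With just two systems, a simple common buffer raises total expected profit whatever their sizes. The buffer improves on the ODA solution, on the optimal scaled statistic, and on every optimally constant-boosted positive statistic with finite mean.

Our main result is the asymptotic frontier between aggregate gain and individual loss, over all rules, when log-demand has a log-concave density. It depends on the number of systems $k$ and the concentration bound $\rho$ only through $L=\log(k\rho)$. For small $\varepsilon$, the guaranteed gain is of order $\sqrt{\varepsilon}/L$, far larger than the concession. It saturates at $\pi^2\Lambda/(4L^2)$. Near-optimal rules never reduce an order, and the systems they can hurt hold a vanishing share of demand.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 treats two systems, Section 5 derives the frontier, and Section 6 concludes. All proofs are in the Appendix.

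## 2 Literature Review

The question draws on three lines of work.

### 2.1 Operational Statistics and Data Pooling

Liyanage and Shanthikumar (2005) introduce operational statistics. Chu et al. (2008) obtain the optimal homogeneous newsvendor order by a Bayesian calculation, and Feng and Shanthikumar (2023) develop its single-system optimality. The co-learning theorems of Feng et al. (2026) concern optimality within classes of homogeneous statistics, and our results do not contradict them.

Gupta and Kallus (2022) show that pooling can improve on sample average approximation when there are many problems. Mukherjee et al. (2015) derive asymptotically optimal shrinkage rules, within specified classes, for many Gaussian newsvendors. We instead require improvement on the best homogeneous rule at every parameter value, together with protection of every system.

### 2.2 Stein's Phenomenon Under Weighted Losses

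For invariant losses, uniform improvement ordinarily requires three components (Stein 1956, Brown 1966). Berger (1980) discovers that two suffice for gamma scale parameters under certain weighted quadratic losses. Brown (1980) proves the same for normal means with exponential weights. DasGupta (1986, 1989) and Dey and Gelfand (1987) give further improvements for scale parameters.

Total profit weights each system by its size, so our Theorem 1 is a newsvendor instance of Berger's phenomenon. Our main contribution is to determine how much improvement can be guaranteed.

### 2.3 Protecting Individual Components

Efron and Morris (1972) limit the component risks of the James–Stein estimator. Bickel (1983) studies a related compromise for one normal mean. Levit (1980) and Bickel (1981) obtain second-order minimax constants from squared-cosine priors on a long, known interval, and tangent score functions appear in Huber (1964).

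We borrow these variational ideas, as well as Brown's (1971, 1979) link between risk improvement and differential inequalities. In our problem no interval is given, since every scale may be any positive number. We show that the other systems supply an effective interval of length $\log(k\rho)$, and that no other use of their data gives a better guarantee to leading order. We know of no earlier sharp frontier for Berger's phenomenon.

## 3 The Problem

There are $k\ge2$ systems with unknown scales $\boldsymbol\theta=(\theta_1,\ldots,\theta_k)\in(0,\infty)^k$. System $j$ observes $\boldsymbol X_j=\theta_j\boldsymbol Z_j$, where $\boldsymbol Z_j$ consists of $n\ge1$ copies of $Z$. Its future demand is $\theta_j$ times a further copy. All copies are independent.

The profit from order $y\ge0$ and demand $x$ is $\psi(y,x)=p\min\{y,x\}-cy$, with $0<c<p$. As in the parametric benchmark, the distribution $F$ of $Z$ is known. Throughout, $F,n,p,c$ are fixed.

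**Assumption 1 (Demand Shape)** *$Z$ has a positive density on $(0,\infty)$, $\mathsf E[Z]=1$ and $\mathsf E[Z^2]<\infty$.*

This is the distributional assumption of Feng et al. (2026). Section 5 also needs the following condition, which gamma, Weibull and lognormal demands satisfy.

**Assumption 2 (Log-Concavity)** *The density $f$ of $\log Z$ is log-concave.*

Write $\phi(y)=\mathsf E[\psi(y,Z)]$ and $\tau=1-c/p$. The derivative $\phi'(y)=p(\tau-F(y))$ is continuous and strictly decreasing, and it vanishes at $q=F^{-1}(\tau)$. Also $-cy\le\phi(y)\le p-cy$.

### 3.1 Benchmark: Ordering System by System

A statistic $y$ is *homogeneous* if $y(s\boldsymbol x)=sy(\boldsymbol x)$ for all $s>0$. At scale $\theta$ it earns $\theta\,\mathsf E[\phi(y(\boldsymbol Z))]$. The ODA solution $y^*$ maximizes this quantity. With $\bar Z$ denoting the sample mean, put

$$U=\boldsymbol Z/\bar Z,\qquad Y=y^*(\boldsymbol Z),\qquad W=\log Y,\qquad V=\mathsf E[\phi(Y)].$$

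The frontier depends on the primitives through one constant $\Lambda$, defined by

$$b(U)=-\mathsf E[Y\phi'(Y)W\mid U],\qquad v(U)=p\,\mathsf E[Yf(W)\mid U],\qquad \Lambda=2\,\mathsf E\!\left[\frac{b(U)^2}{v(U)}\right].\tag{1}$$

Here $v$ is the curvature of expected profit in the log-order, and $b$ measures how marginal profit varies with estimation error.

**Lemma 1 (The Benchmark)** *Under Assumption 1, $y^*$ exists and is unique almost everywhere. Moreover $Y>0$, $\mathsf E[Y\mid U]\le p/c$, and*

$$\mathsf E[Y\phi'(Y)\mid U]=0.\tag{2}$$

*If Assumption 2 also holds, then $\mathsf E[Y^2]<\infty$, $\mathsf E[Y^{-s_0}]<\infty$ for some $s_0>0$, $b>0$, and $0<\Lambda<\infty$.*

For exponential demand, $y^*(\boldsymbol x)=s\sum_i x_i$ with $(1+s)^{n+1}=p/c$. Gamma integrals give $b=cns\log(1+s)$ and $v=cn(n+1)s^2/(1+s)$, so

$$\Lambda=\frac{2cn}{(n+1)^3}\Big(\frac pc\Big)^{1/(n+1)}\log^2\frac pc .$$

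In this example $\Lambda$ is of order $n^{-2}$, so the gains matter most in small samples.

### 3.2 Pooled Rules

A *pooled rule* chooses orders $\hat y_1,\ldots,\hat y_k\ge0$ as arbitrary measurable functions of all the data. Its gain in system $j$ is

$$\Delta_j(\boldsymbol\theta)=\theta_j\big(\mathsf E[\phi(\hat y_j/\theta_j)]-V\big).$$

For $\rho\ge1$, let

$$\mathcal T(k,\rho)=\Big\{\boldsymbol\theta:\ \theta_j\le\rho\sum_{i\ne j}\theta_i\ \text{ for all }j\Big\}.$$

The case $\rho=1$ says only that no system has a majority of total mean demand. We impose three requirements.

- **(R1) No aggregate loss:** $\sum_j\Delta_j(\boldsymbol\theta)\ge0$ for all $\boldsymbol\theta$.
- **(R2) Individual protection:** $\Delta_j(\boldsymbol\theta)\ge-\varepsilon\theta_j$ for all $j$ and all $\boldsymbol\theta$.
- **(R3) Guaranteed gain:** $\sum_j\Delta_j(\boldsymbol\theta)\ge\gamma\sum_j\theta_j$ for all $\boldsymbol\theta\in\mathcal T(k,\rho)$.

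The first two requirements protect the firm even if the concentration bound is wrong. Setting $\varepsilon=\infty$ removes (R2). The *frontier* $\Gamma(k,\rho,\varepsilon)$ is the supremum of those $\gamma$ for which some pooled rule meets all three.

## 4 Pooling Two Systems

Call a positive homogeneous statistic $y$ *calibrated* if $\mathsf E[y(\boldsymbol Z)]<\infty$ and $\mathsf E[y(\boldsymbol Z)\phi'(y(\boldsymbol Z))]=0$. This says that multiplying $y$ by a constant cannot improve it. The ODA solution and the optimal scaled statistic are calibrated. So is the result of optimal constant boosting from any positive homogeneous candidate with finite mean.

**Theorem 1 (A Common Buffer)** *Under Assumption 1, let $y$ be calibrated and let $k=2$. Consider the orders*

$$\hat y_j=y(\boldsymbol X_j)+\eta\min\{y(\boldsymbol X_1),y(\boldsymbol X_2)\},\qquad j=1,2.$$

*There are $\eta_0\in(0,1]$ and $C_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all $\boldsymbol\theta$, their total expected profit exceeds that of $y$ by at least $C_0\eta\min\{\theta_1,\theta_2\}$.*

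The buffer is proportionally larger when a system's own order happens to be low, which is when extra stock is valuable. Calibration makes a constant proportional increase costless to first order. Only the favorable dependence remains.

Larger collections can be split into pairs. If the scales are i.i.d. copies of $\Theta$ with finite mean, each pair gains at least $C_0\eta\,\mathsf E[\min\{\Theta_1,\Theta_2\}]$, however large $k$ is.

This gain survives small learning errors. Suppose that $y$ is replaced by a homogeneous $\tilde y$, learned from independent data, with $\mathsf E|\tilde y(\boldsymbol Z)-y(\boldsymbol Z)|\le\delta$. Since $\psi$ is $p$-Lipschitz in the order, the profit of the buffered pair changes by at most $3p\delta(\theta_1+\theta_2)$. With i.i.d. scales, a sufficiently accurate learner followed by the buffer therefore overtakes the statistic it was learning.

## 5 The Frontier

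For $\varepsilon\in(0,\infty]$, define

$$L=\log(k\rho),\qquad \alpha=L\sqrt{\varepsilon/\Lambda},\qquad \omega\tan\omega=\alpha,\quad\omega\in(0,\pi/2],\tag{3}$$

with $\omega=\pi/2$ when $\varepsilon=\infty$.

**Theorem 2 (Aggregate Gain Versus Individual Loss)** *Suppose Assumptions 1 and 2 hold.*

*i) For every $k$, a pooled rule that satisfies (R2) with $\varepsilon=0$ equals the ODA solution almost everywhere.*

*ii) As $L\to\infty$, uniformly over $k\ge2$, $\rho\ge1$ and $\varepsilon\in(0,\infty]$,*

$$\Gamma(k,\rho,\varepsilon)=(1+o(1))\,\frac{\Lambda\,\omega^2}{L^2}.$$

Part (i) is essentially the known single-system admissibility of ODA. It says that any aggregate gain puts some system at risk. Part (ii) gives the terms of the exchange. Its two extremes are

$$\Gamma\sim\frac{\sqrt{\Lambda\varepsilon}}{L}\quad\text{if }\varepsilon L^2\to0,\qquad\qquad \Gamma\sim\frac{\pi^2\Lambda}{4L^2}\quad\text{if }\varepsilon L^2\to\infty.$$

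**Table 1: The Limiting Frontier, in Units of $\Lambda/L^2$**

| $\omega$ | $\pi/12$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $\pi/2$ |
|---|---|---|---|---|---|
| Individual loss allowed | 0.005 | 0.091 | 0.617 | 3.290 | $\infty$ |
| Aggregate gain guaranteed | 0.069 | 0.274 | 0.617 | 1.097 | 2.467 |

The case $k=2$ shows how valuable a small system can be. If $\theta_1=\rho\theta_2$, a rule that never lowers total profit can gain about $\pi^2\Lambda\theta_1/(4\log^2\rho)$. The small system's expected revenue is at most $p\theta_1/\rho$. As $\rho$ grows, the gain from pooling exceeds that entire revenue by an unbounded factor.

### 5.1 Boosting by Order Share

Let $\chi(t)=(1+t^+)^{-2}$. A *profile* is a positive, nonincreasing function $\Phi$ on $\mathbb R$ with a Lipschitz derivative, such that $\Phi^2+|\Phi'|+|\Phi''|\le C\chi$ almost everywhere for some $C$. For $M>0$, put

$$a(U)=\min\{2b(U)/v(U),M\},\qquad \Lambda_M=\tfrac12\mathsf E[a^2v].$$

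Then $\mathsf E[ab]\ge\Lambda_M$, and $\Lambda_M\uparrow\Lambda$ as $M\to\infty$. Write $y_j=y^*(\boldsymbol X_j)$ and $U_j=\boldsymbol X_j/\bar X_j$. For $\lambda\in(0,1]$, the *share-boosting rule* is

$$\hat y_j=y_j\left[1+\frac{\lambda\,a(U_j)}{L}\,\Phi\!\left(\frac1L\log\frac{k\,y_j}{\sum_{i\ne j}y_i}\right)\right].\tag{4}$$

It treats the systems symmetrically and does not depend on the unit of measurement.

**Lemma 2 (Gain from Share Boosting)** *Under Assumptions 1 and 2, fix $M$ and a profile $\Phi$. Let $t_j=L^{-1}\log(k\theta_j/\sum_{i\ne j}\theta_i)$. As $L\to\infty$, uniformly in $k,\boldsymbol\theta,j$ and $\lambda$, rule (4) satisfies*

$$L^2\Delta_j/\theta_j\ge\lambda\Lambda_M\big[-\Phi'(t_j)-\lambda\Phi(t_j)^2\big]-o(1)\,\lambda\chi(t_j),\tag{5}$$

$$L^2\Delta_j/\theta_j\ge-(\Lambda_M+o(1))\,\lambda^2\sup\Phi^2.\tag{6}$$

The lemma explains equation (3). On $\mathcal T(k,\rho)$, nearly all demand belongs to systems with $t_j$ in or near $[0,1]$. With $\lambda=1$, a constant gain there requires $-\Phi'-\Phi^2=\omega^2$. The extreme solution that stays nonnegative is $\Phi(t)=\omega\tan(\omega(1-t))$. Individual protection caps $\Phi(0)=\omega\tan\omega$ at $\alpha$.

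**Theorem 3 (Attaining the Frontier)** *Under Assumptions 1 and 2, for each $\delta\in(0,1)$ there is an $L_0$ with the following property. Whenever $L\ge L_0$ and $\varepsilon>0$, some rule (4) satisfies (R1) strictly, (R2), and (R3) with $\gamma=(1-\delta)\Lambda\omega^2/L^2$. Under this rule, every system whose scale is at least $e^{-\sqrt L}$ times the average scale strictly gains.*

### 5.2 The Limits of Pooling

The upper bound uses two lemmas. The first concerns one system with scale $e^\mu$. For a possibly randomized rule, let $A(\mu)$ be its gain over ODA per unit of mean demand. For integrable $g\ge0$, let $\mathcal G(g)$ be the supremum of $\int gA\,\mathrm d\mu$ over all such rules.

**Lemma 3 (Value of Diffuse Prior Knowledge)** *Under Assumptions 1 and 2, for every nonnegative Lipschitz function $r$ with compact support,*

$$\limsup_{\ell\to\infty}\ \ell\,\mathcal G\big(r(\cdot/\ell)^2\big)\le\Lambda\int r'(t)^2\,\mathrm dt.$$

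The ODA order is the generalized Bayes rule for the weight $\theta^{-2}$ (Chu et al. 2008). This weight is also the density form of Zipf's law, familiar from city sizes (Gabaix 1999). We therefore draw the scales from a slowly modulated version of it. The second lemma shows that such draws respect the concentration bound.

**Lemma 4 (Zipf-Distributed Systems)** *Let $0\le g\le1$ on $[0,\infty)$, with $g(\mu)\ge(\mu/L)^2$ on $[0,L]$. Draw $\theta_2,\ldots,\theta_k$ independently from the density proportional to $g(\log\theta)/\theta^2$ on $[1,\infty)$. As $L\to\infty$, with probability tending to one uniformly in $k,\rho,g$, we have $\boldsymbol\theta\in\mathcal T(k,\rho)$ for every $\theta_1\in[1,e^L/2]$.*

Under this distribution, demand is spread over a range of about $L$ in log-scale. More systems permit a wider spread, which is why the guarantee decreases with $k$.

## 6 Concluding Remarks

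Co-learning reconciles aggregate and individual performance within the homogeneous class. Outside that class the two objectives diverge as soon as there are two systems. Under log-concavity, their asymptotic trade-off is governed by one constant and the equation $\omega\tan\omega=L\sqrt{\varepsilon/\Lambda}$.

The frontier is asymptotic in $\log(k\rho)$, and we give no rate of convergence to it. The upper bound applies also to a firm that must learn the demand shape, but rule (4) uses the shape. How much of the frontier remains attainable with an estimated shape is open.

## Appendix: Proofs

The letter $C$ denotes positive constants that may change from line to line. They depend only on $F,n,p,c$ and on any fixed $M$, profile or test function.

We use two standard facts. A positive log-concave density on $\mathbb R$ is bounded and uniformly continuous, and its tails decay at least exponentially. Convolution preserves log-concavity.

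### A.1 Proof of Lemma 1

*Existence.* Every homogeneous statistic satisfies $y(\boldsymbol Z)=y(U)\bar Z$. For almost every $u$, the function $s\mapsto\mathsf E[\phi(s\bar Z)\mid U=u]$ is strictly concave and vanishes at zero. Its derivative decreases from $(p-c)\mathsf E[\bar Z\mid u]$ to $-c\mathsf E[\bar Z\mid u]$. Its unique maximizer $y^*(u)$ is therefore positive and satisfies (2). The maximum is nonnegative and $\phi(y)\le p-cy$, so $m(U):=\mathsf E[Y\mid U]\le p/c$.

*Moments.* Now impose Assumption 2. Given that $\boldsymbol Z$ lies on the ray $\{e^{-\mu}\boldsymbol x:\mu\in\mathbb R\}$, the density of $\mu$ is proportional to $\prod_i f(\log x_i-\mu)$. Thus $y^*(\boldsymbol x)$ is the root $y$ of

$$\int\phi'(ye^{-\mu})\,e^{-\mu}\prod_i f(\log x_i-\mu)\,\mathrm d\mu=0.$$

By log-concavity, increasing $\boldsymbol x$ multiplies the integrand by a positive nondecreasing function of $\mu$. The integrand changes sign once, from negative to positive, so the integral becomes nonnegative. The integral decreases in $y$, so $y^*$ is nondecreasing in $\boldsymbol x$. Homogeneity then gives

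$$y^*(\boldsymbol 1)\min_iZ_i\le Y\le y^*(\boldsymbol 1)\max_iZ_i.$$

This proves both moment claims. It follows that $\mathsf E[(1+Y)|W|^s]<\infty$ for every $s>0$.

*Conditional curvature.* Fix $U=u$, and let $\tilde{\mathsf E}$ denote conditional expectation reweighted by $Y/m(u)$. Under this law $W$ has a log-concave density. Let $Z_0$ be an independent copy of $Z$, and put $D=\log Z_0-W$. The distribution function $K$ of $D$ has the positive, continuous, log-concave density $K'(d)=\tilde{\mathsf E}[f(W+d)]$. By (1) and (2),

$$K(0)=\tau,\qquad v=pmK'(0).$$

Let $\sigma^2=1+\tilde{\mathsf E}[W^2]$. Since $\tilde{\mathsf E}|D|\le C\sigma$, Markov's inequality gives $\sup K'\ge1/(C\sigma)$. The function $K'\circ K^{-1}$ is nonnegative, and it is concave because its derivative is $(\log K')'\circ K^{-1}$. Hence $K'\ge\min\{K,1-K\}\sup K'$. With $\tau_0=\min\{\tau,1-\tau\}/2$, we obtain

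$$v\ge\frac{m}{C\sigma},\qquad |K(d)-\tau|\ge\min\Big\{\tau_0,\frac{|d|}{C\sigma}\Big\}.\tag{A.1}$$

*Integrability of $\sigma$.* Considering $|W|\le T$, $W>T$ and $W<-T$ separately shows that

$$YW^2\le T^2Y+Ce^{-T/2}(1+Y^2)\qquad\text{for every }T\ge0.$$

Take $T=2\log(\mathsf E[1+Y^2\mid U]/m)\ge0$. Then $\sigma^2\le C+T^2$. By Jensen's inequality,

$$T\le2\log\mathsf E[1+Y^2\mid U]-2\mathsf E[W\mid U].$$

Thus $\sigma(U)$ has finite moments of every order.

Finally, (2) gives $b=\mathsf E[Y\phi'(Y)\log(q/Y)\mid U]>0$. Also $b\le pm\sigma$, so $b^2/v\le C\sigma^3$. Hence $0<\Lambda<\infty$. ∎

### A.2 Proof of Theorem 1

Let $Y_j=y(\boldsymbol Z_j)$ and assume without loss of generality that $\theta_1\ge\theta_2$. A level set of $y$ meets each ray once, so $Y_j$ has no atoms. Calibration therefore implies that $Y_j<q$ and $Y_j>q$ both have positive probability.

Put $B=\min\{\theta_1Y_1,\theta_2Y_2\}$. By concavity and $B\le\theta_jY_j$, system $j$ gains at least $\eta\mathsf E[B\phi'((1+\eta)Y_j)]$. Since $B\le\theta_2Y_2$, this is at least

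$$\eta\,\mathsf E[B\phi'(Y_j)]-\eta\theta_2\,\mathsf E\big[Y_2\{\phi'(Y_j)-\phi'((1+\eta)Y_j)\}\big].\tag{A.2}$$

The last expectation does not involve $\boldsymbol\theta$. By dominated convergence, it tends to zero with $\eta$.

For $z>0$, calibration gives

$$h(z):=\mathsf E[\min\{Y_1,z\}\phi'(Y_1)]=\mathsf E\Big[Y_1\phi'(Y_1)\Big(\min\{1,z/Y_1\}-\min\{1,z/q\}\Big)\Big].$$

The integrand on the right is nonnegative, so $h\ge0$. For $z\le q$, restricting to $Y_1>q$ gives $h(z)\ge h_0z$, where

$$h_0=\mathsf E\big[|\phi'(Y_1)|(Y_1/q-1)^+\big]>0.$$

By independence, $\mathsf E[B\phi'(Y_2)]=\theta_2\mathsf E[h(\theta_1Y_1/\theta_2)]\ge0$, and

$$\mathsf E[B\phi'(Y_1)]=\theta_1\mathsf E[h(\theta_2Y_2/\theta_1)]\ge\theta_2h_0\,\mathsf E[Y_2\mathbb I_{\{Y_2\le q\}}].$$

Sum (A.2) over $j$. For small $\eta$, the claim holds with $C_0=\frac12h_0\mathsf E[Y_2\mathbb I_{\{Y_2\le q\}}]>0$. ∎

### A.3 Proof of Lemma 2

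Let $Y_i=y^*(\boldsymbol Z_i)$, and write $(Y,W,U,t)$ for the quantities of system $j$. Put

$$\xi=\log\frac{\sum_{i\ne j}\theta_iY_i}{\sum_{i\ne j}\theta_i},\qquad\zeta=W-\xi.$$

The variable $\xi$ is independent of $(Y,U)$. We have $\mathsf E[e^\xi]=\mathsf E[Y]$ and, by Jensen's inequality, $\mathsf E[e^{-s_0\xi}]\le\mathsf E[Y^{-s_0}]$. Hence, uniformly in $k$ and $\boldsymbol\theta$,

$$\mathsf E[Y(1+|\zeta|)^4]\le C.\tag{A.3}$$

The relative boost is $\eta=\lambda a(U)\Phi(t+\zeta/L)/L\in[0,C/L]$. Since $\phi''(y)=-pf(\log y)/y$ and $f$ is uniformly continuous, Taylor's formula gives

$$\phi((1+\eta)Y)-\phi(Y)\ge\eta Y\phi'(Y)-\tfrac p2\eta^2Y\big(f(W)+o(1)\big).\tag{A.4}$$

Here the $o(1)$ term is deterministic and uniform.

By (2), the expectation of the first term is unchanged if we subtract $\Phi(t+(\log q-\xi)/L)$ from $\Phi(t+\zeta/L)$. Since $\Phi$ is nonincreasing, this difference times $\phi'(Y)$ is nonnegative. So the first term has nonnegative expectation. Bounding $\Phi$ by its supremum in the second term proves (6).

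For (5), note that $\chi(t+s)\le\chi(t)(1+|s|)^2$. For $L\ge1$, it follows that

$$\big|\Phi(t+\zeta/L)-\Phi(t)-\Phi'(t)\zeta/L\big|\le C\chi(t)(1+|\zeta|)^4/L^2,$$

$$\big|\Phi(t+\zeta/L)^2-\Phi(t)^2\big|\le C\chi(t)(1+|\zeta|)^3/L.$$

By (2) and independence, $\mathsf E[aY\phi'(Y)]=0$ and $\mathsf E[aY\phi'(Y)\zeta]=-\mathsf E[ab]$. Taking expectations in (A.4) and using (A.3) gives

$$L^2\Delta_j/\theta_j\ge-\lambda\mathsf E[ab]\,\Phi'(t)-\lambda^2\Lambda_M\Phi(t)^2-o(1)\lambda\chi(t).$$

Since $\Phi'\le0$ and $\mathsf E[ab]\ge\Lambda_M$, this proves (5). ∎

### A.4 Proof of Theorem 3

It suffices to show that every sequence of triples $(k,\rho,\varepsilon)$ with $L\to\infty$ has a subsequence along which the conclusion eventually holds. We may thus assume $\alpha\to\alpha_\infty\in[0,\infty]$. Then $\omega$ has a limit $\omega_\infty$.

*The profile.* We first define $\Phi$ on $[-\nu,1]$ for a small fixed $\nu>0$.

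- If $\alpha_\infty>0$, take $\lambda=1$ and $\omega_0\in(0,\omega_\infty)$. Choose $\nu$ so that $\omega_0(1+2\nu)<\pi/2$ and $\omega_0\tan(\omega_0(1+2\nu))<\alpha_\infty$. Set $\Phi(t)=\omega_0\tan(\omega_0(1+\nu-t))$. Then $-\Phi'-\lambda\Phi^2=\omega_0^2$.
- If $\alpha_\infty=0$, take $\lambda=\alpha$, so that $\lambda/\omega^2\to1$. Set $\Phi(t)=(1+\nu-t)/(1+3\nu)$. Then $-\Phi'-\lambda\Phi^2\to1/(1+3\nu)$ uniformly on $[-\nu,1]$.

For $t\ge1$, set $\Phi(t)=\Phi(1)/(1+\beta(t-1))$ with $\beta=-\Phi'(1)/\Phi(1)>0$. On this half-line,

$$-\Phi'(t)-\lambda\Phi(t)^2=\frac{-\Phi'(1)-\lambda\Phi(1)^2}{(1+\beta(t-1))^2}.$$

To the left of $-\nu$, let $\Phi'$ go linearly to zero over a short interval and then stay zero. Choose the interval so short that $\sup\Phi<\alpha_\infty$ in the first case and $\sup\Phi<1$ in the second. Then $\Phi$ is a profile. Since $\varepsilon=\Lambda\alpha^2/L^2$, inequality (6) eventually gives (R2).

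*Individual gains.* In both cases $\lambda/\omega^2$ has a positive finite limit. Take $M$ large and $\nu$ small, with $\omega_0$ close to $\omega_\infty$ in the first case. By Lemma 2 there are $C_1,C_2>0$ such that eventually

$$\frac{L^2\Delta_j}{\omega^2\theta_j}\ge\begin{cases}(1-\delta/2)\Lambda,&-\nu\le t_j\le1,\\ C_1\chi(t_j),&t_j>1,\\ -C_2,&t_j<-\nu.\end{cases}\tag{A.5}$$

Let $S=\sum_j\theta_j$. If $\theta_j\ge e^{-\sqrt L}S/k$, then $t_j\ge-L^{-1/2}$. This eventually exceeds $-\nu$, so system $j$ strictly gains.

*The total gain.* Call system $j$ small if $t_j<-\nu$. Each small system has $\theta_j<e^{-\nu L}S/k$, so their total scale is at most $e^{-\nu L}S$.

On $\mathcal T(k,\rho)$, every $t_j\le1$. By (A.5),

$$\sum_j\Delta_j\ge\frac{\omega^2S}{L^2}\Big[(1-\delta/2)\Lambda(1-e^{-\nu L})-C_2e^{-\nu L}\Big],$$

which eventually gives (R3).

Outside $\mathcal T(k,\rho)$, some system, say the first, has $t_1>1$. Then $\theta_1>S/2$ and

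$$\sum_{i\ne1}\theta_i=ke^{-Lt_1}\theta_1\le e^{-L(t_1-1)}\theta_1.$$

The total scale of the small systems is therefore at most

$$\theta_1\min\{2e^{-\nu L},e^{-L(t_1-1)}\}=o(1)\,\theta_1\chi(t_1),$$

uniformly in $t_1>1$. By (A.5), the gain of system 1 eventually exceeds all their losses. Hence (R1) holds strictly everywhere. ∎

### A.5 Proof of Lemma 3

Let $g=r(\cdot/\ell)^2$. The data are equivalent to the pair $(x,U)$, where $x=\log y^*(\boldsymbol X)=\mu+W$. Any order can be written as $y^*(\boldsymbol X)e^d$, with a zero order obtained as $d\to-\infty$. Its gain per unit is

$$\phi(Ye^d)-\phi(Y)\le p+cY.$$

This integrable upper bound justifies changing variables from $\mu$ to $x$. For each value of any auxiliary randomization we may then maximize pointwise, which gives

$$\mathcal G(g)\le\int\mathsf E[H(x,U)]\,\mathrm dx,\qquad H(x,u)=\sup_d Q(d),$$

where $Q(d)=\mathsf E[g(x-W)\{\phi(Ye^d)-\phi(Y)\}\mid U=u]$. In particular,

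$$0\le H(x,u)\le\mathsf E[g(x-W)(p+cY)\mid U=u].\tag{A.6}$$

Set $x=\ell t$ and $r_0=r(t)$. We apply dominated convergence to $\ell^2H(\ell t,u)$, using the notation of A.1.

*Domination.* If $r_0>0$, then

$$Q'(d)=pmr_0^2e^d\{\tau-K(d)+R(d)\},\tag{A.7}$$

where

$$R(d)=\tilde{\mathsf E}\Big[\Big(\frac{r(t-W/\ell)^2}{r_0^2}-1\Big)(\tau-\mathbb I_{\{D\le d\}})\Big].$$

Suppose first that $\ell r_0\ge C_*\sigma^2$, where $C_*$ is a large constant. Since $r$ is Lipschitz, $|R(d)|\le\bar R:=C\sigma/(\ell r_0)$ for all $d$. For $C_*$ large enough, $\bar R<\tau_0$. By (A.1), $Q'$ then has the sign of $-d$ outside an interval $|d|\le C\sigma\bar R\le1$, so the supremum is attained in this interval.

When (A.7) is integrated from $0$ to $d$, the term $\tau-K$ contributes nonpositively. Hence

$$H(\ell t,u)\le Cmr_0^2\sigma\bar R^2\le C\sigma^3/\ell^2.$$

Suppose instead that $\ell r_0<C_*\sigma^2$. Then $r(t-W/\ell)\le C(\sigma^2+|W|)/\ell$, and (A.6) gives

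$$\ell^2H(\ell t,u)\le C\,\mathsf E[(\sigma^4+W^2)(1+Y)\mid U=u].$$

In both cases $\ell^2H$ is bounded by a function of $u$ alone, which is integrable by A.1.

*Pointwise limit.* Fix $u$ and a point $t$ at which $r$ is differentiable. If $r_0=0$, then $r'(t)=0$. By (A.6) and dominated convergence, $\ell^2H(\ell t,u)\to0$.

If $r_0>0$, the first case above eventually applies, so the maximizer is $d=s/\ell$ with $s$ bounded. Uniformly for bounded $s$, dominated convergence gives

$$\ell R(s/\ell)\to-\frac{2r'(t)}{r_0}\tilde{\mathsf E}[W(\tau-\mathbb I_{\{D\le0\}})]=\frac{2r'(t)\,b}{r_0\,pm}.$$

Also $\ell(\tau-K(s/\ell))\to-sv/(pm)$. Integrating (A.7), we obtain

$$\ell^2Q(s/\ell)\to2r_0r'(t)\,b\,s-\tfrac12r_0^2v\,s^2\le2r'(t)^2b^2/v,$$

with convergence uniform for bounded $s$. Thus $\limsup_\ell\ell^2H(\ell t,u)\le2r'(t)^2b^2/v$ for almost every $(t,u)$.

*Integration.* Let $r$ be supported in $[-T,T]$. By (A.6), the region $|x|>(T+1)\ell$ contributes at most

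$$\Big(\int g\Big)\,\mathsf E[(p+cY)\mathbb I_{\{|W|>\ell\}}]=o(1/\ell).$$

On $|t|\le T+1$, the domination allows us to pass the upper limit inside the integral. Together with (1), this proves the lemma. ∎

### A.6 Proof of Lemma 4

Let $N=\int_0^\infty e^{-\mu}g(\mu)\,\mathrm d\mu$. For large $L$ we have $L^{-2}\le N\le1$. Also $\Pr\{\theta_j>z\}\le1/(Nz)$ for $j\ge2$. All scales are at least one and $e^L/2\le\rho(k-1)$, so the constraint for system 1 always holds.

Suppose $\rho\ge L^3$. A union bound gives

$$\Pr\Big\{\max_{j\ge2}\theta_j>\rho(k-1)\Big\}\le1/L.$$

Outside this event all the remaining constraints hold.

Suppose $\rho<L^3$, so that $k>e^L/L^3$. The truncated variable $\theta_j\mathbb I_{\{\theta_j\le e^{L/2}\}}$ has mean

$$\bar m=N^{-1}\int_0^{L/2}g\ge\frac{L}{24N}$$

and variance at most $e^{L/2}\bar m$. Chebyshev's inequality and a union bound give

$$\Pr\Big\{\sum_{j\ge2}\theta_j<\frac{(k-1)\bar m}2\Big\}\le\frac{4e^{L/2}}{(k-1)\bar m}\to0,\qquad \Pr\Big\{\max_{j\ge2}\theta_j>\frac{(k-1)\bar m}4\Big\}\le\frac{96}L.$$

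Outside these two events, each $\theta_j$ with $j\ge2$ is at most half of $\sum_{i\ge2}\theta_i$. Since $\rho\ge1$, its constraint holds. ∎

### A.7 Proof of Theorem 2

*Part (i).* Suppose that $\Delta_j\ge0$ everywhere and that $\hat y_j\ne y^*(\boldsymbol X_j)$ on a set of positive Lebesgue measure. This set has positive probability under every $\boldsymbol\theta$. By strict concavity, the average of the two orders has a strictly positive gain at every $\boldsymbol\theta$.

Fix the other scales. The averaged order is then a randomized single-system rule with $A(\mu)>0$ for all $\mu$. Apply Lemma 3 with $r=1$ on $[-1,1]$. It gives

$$0<\int_{-1}^1A\le\mathcal G\big(r(\cdot/\ell)^2\big)\to0,$$

a contradiction.

*Part (ii).* Theorem 3 gives the lower bound. For the upper bound, consider any rule that satisfies (R1)–(R3) with $\gamma\ge0$. Let $g:\mathbb R\to[0,1]$ have compact support and satisfy the condition of Lemma 4. Draw all $k$ scales independently from the density in that lemma.

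For each real $\mu$, let $A_j(\mu)$ be the average of $\Delta_j/\theta_j$ over the other scales, with $\theta_j=e^\mu$. The other systems' data are independent of $\boldsymbol Z_j$, and their law does not depend on $\mu$. Thus $A_j$ is the gain of a randomized single-system rule, and

$$\int_{\mathbb R}gA_j\le\mathcal G(g).$$

By (R1), (R3) and Lemma 4,

$$\frac1N\sum_j\int_0^\infty gA_j=\mathsf E\Big[\sum_j\Delta_j\Big]\ge\gamma\sum_j\mathsf E\big[\theta_j\mathbb I_{\{\boldsymbol\theta\in\mathcal T(k,\rho)\}}\big]\ge(1-o(1))\frac{\gamma k}N\int_0^{L-\log2}g.$$

These expectations are well defined because $\Delta_j\le p\theta_j$. By (R2), $A_j\ge-\varepsilon$ on the negative half-line. Since $\int_0^Lg\ge L/3$, we conclude that

$$(1-o(1))\,\Gamma(k,\rho,\varepsilon)\int_0^Lg\le\mathcal G(g)+\varepsilon\int_{-\infty}^0g.\tag{A.8}$$

The last term is absent when $g$ vanishes on the negative half-line.

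As in A.4, pass to a subsequence with $\alpha\to\alpha_\infty$ and $\omega\to\omega_\infty$. Fix $\delta>0$. In each case below, $r$ is Lipschitz and compactly supported, with $0\le r\le1$ and $r(1)=1$. To the right of $1$, it decreases linearly to zero with $\int_1^\infty r'^2=\delta$.

*Case $\alpha_\infty>0$.* On $[0,1]$, set $r(t)=\cos(\omega_\infty(1-t))$. Then $r(t)\ge\sin(\pi t/2)\ge t$, so $g=r(\cdot/L)^2$ meets the condition of Lemma 4. Integration by parts gives

$$\int_0^1r'^2=\omega_\infty^2\int_0^1r^2-\omega_\infty\sin\omega_\infty\cos\omega_\infty.$$

If $\alpha_\infty=\infty$, then $r(0)=0$, and we set $r=0$ for $t<0$. Otherwise, we use for $t<0$ a compactly supported approximation of $\cos(\omega_\infty)e^{\alpha_\infty t}$ with the same value at zero, chosen so that

$$\int_{-\infty}^0(r'^2+\alpha_\infty^2r^2)\le\alpha_\infty\cos^2\omega_\infty+\delta=\omega_\infty\sin\omega_\infty\cos\omega_\infty+\delta.$$

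Now use (A.8), Lemma 3 with $\ell=L$, and $\varepsilon=\Lambda\alpha^2/L^2$. They give

$$\big(\limsup L^2\Gamma\big)\int_0^1r^2\le\Lambda\Big(\omega_\infty^2\int_0^1r^2+2\delta\Big).$$

Letting $\delta\downarrow0$ yields $\limsup L^2\Gamma/(\Lambda\omega^2)\le1$.

*Case $\alpha_\infty=0$.* Set $r=1$ on $[0,1]$. For $t<0$, approximate $e^t$ so that $\int_{-\infty}^0(r'^2+r^2)\le1+\delta$. Take $\ell=L/\alpha=\sqrt{\Lambda/\varepsilon}$ and $g=r(\cdot/\ell)^2$. Eventually $\ell\ge L$, so $g=1$ on $[0,L]$. By (A.8) and Lemma 3,

$$(1-o(1))\,\Gamma L\le\frac\Lambda\ell\,(1+2\delta+o(1)).$$

Since $\alpha/\omega^2\to1$, letting $\delta\downarrow0$ again yields $\limsup L^2\Gamma/(\Lambda\omega^2)\le1$.

Every sequence with $L\to\infty$ has a subsequence covered by one of the two cases. The upper bound is therefore uniform. ∎
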